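# Beyond trisection: the round complexity of active discount factor elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**
An observer who controls the rewards of a Markov decision process (MDP) can learn an agent's discount factor from the policies with which the agent responds. Tasdighi Kalat, Sankaranarayanan and Trivedi proposed a scheme that edits two rewards per round and shrinks the interval of candidates by a factor of 3, provided that the optimal policy regions keep their shape under the edits. This paper removes the proviso and improves the rate. First, we show that in *every* MDP with $N$ states and $M$ actions, $k$ edits per round locate the discount factor to accuracy $\varepsilon$ in $\log_{\min(k,K)+1}(1/\varepsilon)+O(NM)$ rounds. Here $K\ge1$ counts the alternative transition distributions, and equals $N(M-1)$ when the actions at each state all differ. A matching lower bound shows that this rate is optimal in the worst case. Second, we show that typical MDPs permit more than trisection with the same two edits. Every factor below 4 is attainable in almost every MDP with $N\ge3$ and $M\ge2$, for all but finitely many discount factors. In a uniformly random MDP, the factor is $\Omega(N/\log N)$ with high probability.

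**Keywords** Discount factor · Markov decision process · Active elicitation · Query complexity · Mixed volume

## 1 Introduction

An agent that chooses between one unit of reward now and two units a step later reveals whether its discount factor lies below or above $\frac12$. An experimenter who is free to write such questions can pose many at once, each with its own threshold. In a sequential environment with fixed dynamics this freedom is lost. Decisions at different states interact through the value function, so moving one threshold moves others. Moreover, a single policy may be optimal on several disjoint ranges of discount factors. This paper asks how fast the discount factor can be learned despite these interactions.

**Elicitation by trisection.** Tasdighi Kalat, Sankaranarayanan and Trivedi [17] model the task as a game in which an observer edits rewards and the agent answers with an optimal policy. Their main new result [17, Sect. 5] uses two edits per round to move the ends of the observed policy's region inward, so that the next answer selects one third of the current interval. Accuracy $\varepsilon$ then takes about $\log_3(1/\varepsilon)$ rounds. The argument supposes that the observed policy has two distinct neighbors, and that after the edits these three policies occupy one third each. It leaves open whether the rate is attainable in every MDP, and whether it can be beaten.

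**From local moves to global design.** We do not follow individual indifference points. In an arbitrary MDP, a mixed volume argument shows that $k$ rewards can always be set so that $k$ prescribed discount factors are indifference points simultaneously. In a typical MDP, the interaction between states helps the observer. With a suitable base reward, one edit translates a whole family of indifference points and a second edit rescales it.

**Contributions.** Let $N$ and $M$ be the numbers of states and actions, and let $K$ be the number of alternatives (Definition 1).

1. **A guarantee for every MDP.** With $k$ edits per round, the interval shrinks by a factor of $\min(k,K)+1$ per round, apart from $O(NM)$ preparatory rounds (Theorem 1). The bound is uniform in the transition probabilities and the discount factor. Under the standing assumption of [17], the factor reaches $N(M-1)+1$.
2. **A matching lower bound.** For all $k$ and $K$, there are MDPs in which no strategy has a better rate (Theorem 2).
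3. **Beating trisection in almost every MDP.** For $N\ge3$ and $M\ge2$, two edits achieve any factor below 4, outside a null set of MDPs and a finite set of discount factors (Theorem 3).
4. **An unbounded gain in random MDPs.** With high probability, two edits achieve a factor of $\Omega(N/\log N)$ for all discount factors (Theorem 4). Even one edit per round needs only $O(\log(1/\varepsilon)/\log N+NM)$ rounds.

**Organization.** Section 2 reviews earlier work and Sect. 3 defines the game. Section 4 proves the upper and lower bounds for arbitrary MDPs. Section 5 treats generic and random MDPs, and Sect. 6 discusses limitations.

## 2 Related work

**Optimal policy regions.** Smallwood [15] described how the optimal policy varies with the discount factor. The passive problem of computing the discount factors that explain a given policy is studied in [16, 17]. The elicitation game is due to [17], whose trisection scheme is the closest earlier result and the best rate we know of for this game.

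**Identifying time preferences.** Multiple price lists [6] present several thresholds at once. Chase and Prasad [5] learn a discount parameter by binary search, using comparisons of freely chosen payoff streams. Amin, Jiang and Singh [1] identify rewards by choosing both environments and task rewards. In our setting the dynamics cannot be chosen. Skalse and Abate [14] show that potential shaping [11] with the wrong discount factor can change the optimal policies whenever actions affect transitions. Our base rewards exploit the same effect.

**Techniques.** The mixed volume identity in Lemma 3 underlies the polyhedral proof of Bernstein's theorem [7]. Baldwin and Klemperer [2] use such intersection counts to study indifference prices. The truncation with which we localize an intersection point is modeled on the comparison principle for Monge–Ampère measures [3]. Theorem 3 uses a planar instance of the deformed cubes of parametric linear programming [10]. In Lemma 5 we condition on the optimal basis, as is done in the probabilistic analysis of the simplex method [4].

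## 3 Problem definition

**Definition 1**
An MDP has states $S=\{1,\dots,N\}$, a set $A$ of $M$ actions, a probability row vector $P_a(s)$ for each state–action pair, and expected rewards $q(s,a)\in\mathbb R$. Its *number of alternatives* is
$$K=\sum_{s\in S}\bigl(|\{P_a(s):a\in A\}|-1\bigr).$$

Assumption 1 of [17] says that $K=N(M-1)$. We only require $K\ge1$, which implies $N\ge2$. If $K=0$, the optimal policies are those that maximize immediate reward, and nothing can be learned.

Policies are deterministic and memoryless. For a policy $\sigma$ and $\gamma\in[0,1)$, put
$$G^\sigma_\gamma=(I-\gamma P_\sigma)^{-1},\qquad v^\sigma_\gamma=G^\sigma_\gamma q_\sigma,\qquad d_\sigma(s,a)=P_a(s)-P_\sigma(s).$$
A policy is *optimal* if it maximizes the value at every state. Such a policy always exists [12]. We write $e_s$ for the unit column vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm.

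**Definition 2 (Elicitation Game with $k$ Edits)**
An agent has a discount factor $\gamma^\circ\in[0,1)$. The observer knows the MDP, whose initial rewards are arbitrary, but does not know $\gamma^\circ$. In each round the observer overwrites at most $k$ entries of $q$. Initially and after each round, the agent replies with a policy that is optimal at $\gamma^\circ$, breaking ties arbitrarily.

The game of [17, Definition 3] is the case $k=1$, and the trisection scheme is played with $k=2$.

**Problem 1**
Given $\varepsilon\in(0,1)$, find a deterministic strategy that *$\varepsilon$-elicits* $\gamma^\circ$ in as few rounds as possible. This means that it names an interval of length at most $\varepsilon$ that contains $\gamma^\circ$.

Our strategies maintain an interval containing $\gamma^\circ$. After a reply, they retain the convex hull of the points of this interval at which the reply is optimal. These points are described by univariate polynomial inequalities [17, Sect. 3.1].

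### 3.1 Advantages and reward shaping

The *advantage* of a pair $(s,a)$ relative to $\sigma$ is
$$g^\sigma_\gamma(s,a)=q(s,a)+\gamma P_a(s)v^\sigma_\gamma-v^\sigma_\gamma(s)=q(s,a)-q_\sigma(s)+\gamma\, d_\sigma(s,a)\,v^\sigma_\gamma. \tag{1}$$
The following facts are standard [11, 12].

**Lemma 1**

(a) *For any policies $\sigma,\tau$, we have $v^\tau_\gamma-v^\sigma_\gamma=G^\tau_\gamma\,\bigl(g^\sigma_\gamma(s,\tau(s))\bigr)_{s\in S}$. Hence $\sigma$ is optimal if and only if all its advantages are nonpositive. In that case, $\tau$ is optimal if and only if it uses only pairs of advantage zero.*

(b) *Adding $\varphi(s)-\gamma P_a(s)\varphi$ to every $q(s,a)$ adds $\varphi$ to every $v^\sigma_\gamma$ and preserves all advantages at $\gamma$.*

(c) *For a fixed policy, $G_\gamma-G_\theta=(\gamma-\theta)G_\theta PG_\gamma$, where the factors commute. Also $\frac{d}{d\gamma}(\gamma G_\gamma)=G_\gamma^2$ and $\|G_\gamma z\|\le\|z\|/(1-\gamma)$.*

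*Proof*
For (a), apply $I-\gamma P_\tau$ to $v^\tau_\gamma-v^\sigma_\gamma$ and note that $G^\tau_\gamma\ge I$ entrywise. In (b), $q_\sigma$ changes by $(I-\gamma P_\sigma)\varphi$. Part (c) follows from $G_\gamma=\sum_{n\ge0}\gamma^nP^n$. □

We use two operations repeatedly. To *install* a reward function is to overwrite all entries, which takes at most $\lceil NM/k\rceil$ rounds. To *forbid* pairs is to give them a large penalty, leaving at least one allowed pair per state. Suppose that the allowed rewards are bounded by $B$ in absolute value and that $\gamma\le\bar\gamma<1$. Then a reward below $-2B/(1-\bar\gamma)$ has negative advantage relative to every allowed policy. The optimal policies are therefore exactly those of the MDP restricted to the allowed pairs.

## 4 Active elicitation in arbitrary MDPs

### 4.1 Threshold queries

An advantage can change sign many times as $\gamma$ varies, so even bisection needs an argument. We first construct rewards for which one advantage is monotone on all of $[0,1)$.

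**Lemma 2**
*Let $K\ge1$ and $\bar\gamma<1$. After one installation, the observer can choose any $\theta\in[0,\bar\gamma]$ in each round and, with one edit, obtain a reply that proves $\gamma^\circ\le\theta$ or proves $\gamma^\circ\ge\theta$.*

*Proof*
Choose a policy $\pi$ and a pair $(s,b)$ with $d=d_\pi(s,b)\ne0$, and write $P=P_\pi$. Let $m$ be the monic real polynomial of least degree $n\ge1$ with $d\,m(P)=0$. The vectors $d,dP,\dots,dP^{n-1}$ are linearly independent. So there is a vector $r$ with $dP^ir=0$ for $i<n-1$ and $dP^{n-1}r=1$.

For $\lambda>1$ write $m(\lambda)-m(z)=p_\lambda(z)(\lambda-z)$, where $p_\lambda$ is monic of degree $n-1$. Substitute $P$ for $z$, and multiply by $d$ on the left and by $(\lambda I-P)^{-1}r$ on the right. This gives $m(\lambda)\,d(\lambda I-P)^{-1}r=1$. Therefore
$$f(\gamma):=\gamma\,d\,G^\pi_\gamma r=\frac1{m(1/\gamma)}\qquad(0<\gamma<1).$$
The polynomial $m$ divides the characteristic polynomial of $P$, so its roots $z_j$ lie in the closed unit disc. For $\lambda>1$, it follows that $m(\lambda)=\prod_j|\lambda-z_j|$ is positive and strictly increasing. Since $f(0)=0$, the function $f$ is strictly increasing on $[0,1)$.

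Install $q_\pi=r$, and forbid, for $\gamma\le\bar\gamma$, every pair other than $(s,b)$ and those of $\pi$. To query $\theta$, set $q(s,b)=r(s)-f(\theta)$. The advantage of $(s,b)$ relative to $\pi$ is then $f(\gamma)-f(\theta)$. If $\gamma^\circ<\theta$, then $\pi$ is the only optimal policy. If $\gamma^\circ>\theta$, then $\pi$ is not optimal. □

### 4.2 Placing several indifference points

We now look for $k$ reward values that produce ties at $k$ prescribed discount factors. We also need to control the values at the solution, so that the ties separate the replies. The next lemma provides both.

Call $f:\mathbb R^k\to\mathbb R$ *polyhedral* if it is a maximum of finitely many affine functions. Let $Q(f)$ be the convex hull of their gradients. The subdifferential $\partial f(x)$ is the convex hull of the gradients of those that attain the maximum at $x$. The support function of $Q(f)$ is $x\mapsto\lim_{t\to\infty}f(tx)/t$. Thus two polyhedral functions whose difference is bounded have the same polytope.

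For polytopes $Q_1,\dots,Q_k\subset\mathbb R^k$, the volume of $\sum_i\lambda_iQ_i$ is a polynomial in $\lambda\ge0$. Let $\mathrm{MV}(Q_1,\dots,Q_k)$ be its coefficient of $\lambda_1\cdots\lambda_k$. This *mixed volume* is nonnegative, vanishes if some $Q_i$ is a point, and equals $k!\operatorname{vol}Q$ if every $Q_i$ equals $Q$ [13, Sect. 5.1].

**Lemma 3**
*Let $h$ be the support function of a full-dimensional polytope $Q\subset\mathbb R^k$ containing the origin, and let $\eta>0$. Let $f_1,\dots,f_k$ be polyhedral, with $f_i(0)\le\eta$ and $f_i\ge\frac34h-\eta$. Then there is an $x$ with $h(x)\le12\eta$ such that no $\partial f_i(x)$ is a single point.*

*Proof*
We first recall why any $k$ polyhedral functions satisfy
$$\mathrm{MV}\bigl(Q(f_1),\dots,Q(f_k)\bigr)=\sum_x\mathrm{MV}\bigl(\partial f_1(x),\dots,\partial f_k(x)\bigr). \tag{2}$$
For $\lambda_i>0$, the function $f=\sum_i\lambda_if_i$ has $Q(f)=\sum_i\lambda_iQ(f_i)$ and $\partial f(x)=\sum_i\lambda_i\partial f_i(x)$. The full-dimensional subdifferentials of $f$ tile $Q(f)$, because they are the domains of linearity of its convex conjugate. They occur at a finite set of points $x$ that does not depend on $\lambda$. Adding their volumes and comparing coefficients gives (2).

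Now put $F_i=\max(f_i,\,2\eta+h/2)$. Since $h\ge0$, we have $f_i\le F_i\le f_i+3\eta$, and hence $Q(F_i)=Q(f_i)$. On the open set $\{h>12\eta\}$ we have $F_i=f_i$. Apply (2) to both families and cancel the terms in this set:
$$\sum_{h(x)\le12\eta}\mathrm{MV}\bigl(\partial f_1(x),\dots,\partial f_k(x)\bigr)=\sum_{h(x)\le12\eta}\mathrm{MV}\bigl(\partial F_1(x),\dots,\partial F_k(x)\bigr).$$
Near the origin every $F_i$ equals $2\eta+h/2$, so $\partial F_i(0)=Q/2$. The right-hand side is therefore positive, and so is some term on the left. □

**Lemma 4**
*Let $1\le k\le K$ and $D=N^2k\,2^{k+5}$. Let $[\ell,u]\subset[0,1)$ satisfy $0<u-\ell\le(1-u)/D$. There are a reward function and $k$ state–action pairs with the following property. For any $\theta_1,\dots,\theta_k\in[\ell,u]$, the rewards of these pairs can be reset so that no policy is optimal at two points $\gamma,\gamma'\in[\ell,u]$ with $\gamma<\theta_i<\gamma'$ for some $i$.*

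*Proof*
Put $\rho=(u-\ell)/(1-u)$, $\eta=N\rho$ and $\alpha=1/(Nk\,2^{k+1})$. Then $2\rho\le\eta$ and $16\eta\le\alpha<1$.

*The rewards.* Fix a policy $\pi$ and $k$ further pairs $(s_j,a_j)$. Call these pairs and those of $\pi$ allowed. Since $k\le K$, we can choose them so that the allowed pairs at each state have distinct transition rows. Let $\Sigma$ be the set of allowed policies. It has at most $2^k$ members, and each leaves exactly $k$ allowed pairs unused.

For each $\sigma\in\Sigma$ and each unused allowed pair $(s,a)$, the row vector $w=d_\sigma(s,a)G^\sigma_\ell$ is nonzero. Let $\varphi$ be uniform in $[-1,1]^N$. Conditioning on all coordinates except one where $|w|$ is largest gives $\Pr[|w\varphi|<\alpha\|w\|_1]\le\alpha N$. Since $k2^k\alpha N=\frac12$, we can fix $\varphi\in[-1,1]^N$ with
$$|w\varphi|\ge\alpha\|w\|_1\quad\text{for all these } w. \tag{3}$$
Give each allowed pair the reward $\varphi(s)-\ell P_a(s)\varphi$, and add an adjustable amount $x_j$ at $(s_j,a_j)$. Give every other pair the reward $-5$.

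*Creating the ties.* Let $V_\gamma$ be the optimal value vector over $\Sigma$, and define the polyhedral function
$$f_\gamma(x)=\mathbf 1^\top(V_\gamma-\varphi)=\max_{\sigma\in\Sigma}\mathbf 1^\top(v^\sigma_\gamma-\varphi).$$
By Lemma 1(b), $h:=f_\ell$ is a maximum of linear functions. The policy $\pi$ contributes the zero function. Switching $\pi$ to $(s_j,a_j)$ contributes a positive multiple of $x_j$. Thus $h$ is the support function of a full-dimensional polytope containing the origin. Moreover $V_\ell\ge v^\pi_\ell=\varphi$, so $\|V_\ell-\varphi\|\le h(x)$.

For $\gamma\in[\ell,u]$, the Bellman operator of the restricted MDP is a $\gamma$-contraction, and it moves $V_\ell$ by at most $(\gamma-\ell)\|V_\ell\|$. Hence
$$\|V_\gamma-V_\ell\|\le\rho\,(1+h(x)),\qquad |f_\gamma-h|\le\eta\,(1+h). \tag{4}$$
As $\eta\le\frac14$, Lemma 3 applies to $f_{\theta_1},\dots,f_{\theta_k}$. Fix the resulting $x$. Then $h(x)\le12\eta$, and at each $\theta_i$ at least two allowed policies attain $V_{\theta_i}$.

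By (4), $\|V_\gamma-\varphi\|\le12\eta+2\rho\le13\eta$ on $[\ell,u]$, and so $\|V_\gamma\|\le2$. The pairs with reward $-5$ therefore have negative advantage. Thus the optimal policies of the full MDP are exactly the allowed policies attaining $V_\gamma$. In particular, there are at least two at each $\theta_i$.

*The ties separate the replies.* Let $\sigma$ be optimal at some $\gamma_1\in[\ell,u]$. By Lemma 1(c), every $\gamma\in[\ell,u]$ satisfies $\|v^\sigma_\gamma-v^\sigma_{\gamma_1}\|\le2\rho$. Hence $\|v^\sigma_\gamma-\varphi\|\le14\eta$ and $\|v^\sigma_\gamma\|\le2$. For an unused allowed pair, (1) and Lemma 1(c) give
$$\frac{d}{d\gamma}g^\sigma_\gamma(s,a)=d_\sigma(s,a)G^\sigma_\gamma v^\sigma_\gamma=w\bigl(v^\sigma_\gamma+(\gamma-\ell)P_\sigma G^\sigma_\gamma v^\sigma_\gamma\bigr).$$
This differs from $w\varphi$ by at most $(14\eta+2\rho)\|w\|_1<\alpha\|w\|_1$. By (3) it never vanishes, so the advantage is strictly monotone on $[\ell,u]$.

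Suppose that $\sigma$ is optimal on both sides of $\theta_i$. Then every unused allowed pair has negative advantage at $\theta_i$. So does every pair with reward $-5$, since $\|v^\sigma_{\theta_i}\|\le2$. By Lemma 1(a), $\sigma$ is the only optimal policy at $\theta_i$, a contradiction. □

Once the two tied policies at each $\theta_i$ are specified, the conditions on $x$ are linear. So $x$ can be found by solving at most $4^{k^2}$ linear programs.

### 4.3 The number of rounds

**Theorem 1**
*Consider any MDP with $K\ge1$, any $k\ge1$, and $\kappa=\min(k,K)$. With $k$ edits per round, the observer can $\varepsilon$-elicit every $\gamma^\circ\in[0,1)$ in at most*
$$\bigl\lceil\log_{\kappa+1}(1/\varepsilon)\bigr\rceil+2\lceil NM/k\rceil+\kappa+2\log_2(\kappa N)+6$$
*rounds.*

*Proof*
Let $n=\lceil\log_{\kappa+1}(1/\varepsilon)\rceil$ and $D=N^2\kappa\,2^{\kappa+5}$. Install the rewards of Lemma 2 with $\bar\gamma=1-(\kappa+1)^{-n}$. Query $\theta=1-(\kappa+1)^{-i}$ for $i=1,\dots,n$, stopping when a reply proves $\gamma^\circ\le\theta$. If none does, then $\gamma^\circ\in[\bar\gamma,1)$ and we are done.

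Otherwise, if we stop at step $i$, then
$$\gamma^\circ\in\bigl[1-(\kappa+1)^{1-i},\ 1-(\kappa+1)^{-i}\bigr].$$
Bisect $\lceil\log_2(\kappa D)\rceil$ times. The resulting interval $[\ell,u]$ has length at most $(\kappa+1)^{-i}/D\le(1-u)/D$.

Install the rewards of Lemma 4 for $[\ell,u]$ and $\kappa$ pairs. In each further round, let $\theta_1,\dots,\theta_\kappa$ divide the current interval into $\kappa+1$ equal parts. The points of this interval at which the reply is optimal lie within a single closed part. Hence $n-i$ such rounds bring the length below $\varepsilon$. Adding the two installations, the $i$ queries and the bisections gives the bound. □

### 4.4 A matching lower bound

Call an MDP *two-target* if its states are partitioned into blocks, and each block contains two states on which all transition rows of that block are supported. Let $K_B$ count the alternatives at the states of block $B$. Let $K^{(k)}$ be the sum of the $k$ largest numbers $K_B$, or of all of them if there are fewer than $k$ blocks.

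**Theorem 2**
*In a two-target MDP with $K\ge1$, every strategy with $k$ edits per round needs, in the worst case, at least*
$$\log_{K^{(k)}+1}\frac1{(K+1)\,\varepsilon}$$
*rounds to $\varepsilon$-elicit the discount factor.*

*Proof*
Blocks are closed, so a policy is optimal exactly when it is optimal on each block. Fix any rewards and a block $B$ with targets $i,j$. We claim that at most $K_B$ points cut $(0,1)$ into open intervals, on each of which one policy is optimal on $B$ throughout.

Let $v^*_\gamma$ be the optimal value, and put $x(\gamma)=\gamma(v^*_\gamma(i)-v^*_\gamma(j))$. The optimal actions at $s\in B$ are those that attain
$$W_s(x)=\max_a\bigl(q(s,a)+P_a(s,i)\,x\bigr)$$
at $x=x(\gamma)$. Together, the functions $W_s$ have at most $K_B$ breakpoints.

The Bellman equations give $x(\gamma)=\gamma\Delta(x(\gamma))$, where $\Delta=W_i-W_j$ is 1-Lipschitz. Suppose that $x(\cdot)$ takes the same value at two discount factors. Then $\Delta$ vanishes at that value, so the value is $0$ and $\Delta(0)=0$. It follows that $|x(\gamma)|\le\gamma|x(\gamma)|$ for all $\gamma$, so $x\equiv0$. Thus the continuous function $x(\cdot)$ is constant or strictly monotone, which proves the claim.

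An adversary now maintains an open interval on which all past replies are optimal for their respective rewards. By the claim, it can start with length at least $1/(K+1)$. A round changes at most $k$ blocks, and the old reply remains valid on the others. The changed blocks cut the interval at no more than $K^{(k)}$ points. The adversary keeps the longest piece and replies with a policy that is optimal throughout it. After $J$ rounds the length is at least $(K+1)^{-1}(K^{(k)}+1)^{-J}$, and the observer's answer must contain this interval. □

For a first application, take $K$ blocks, each consisting of an absorbing state and a state that can either stay or move to it. Then $K^{(k)}=\min(k,K)$, so the rate in Theorem 1 is optimal for all $k$ and $K$.

For a second, take a single block with $N\ge2$ states and $M\ge2$ distinct rows at each state. This MDP satisfies Assumption 1 of [17], and no number of edits yields a factor above $N(M-1)+1$.

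## 5 Active elicitation with two edits

Every MDP with $N=M=2$ is two-target, so the factor 3 cannot be improved there. We now show that larger MDPs typically behave differently.

### 5.1 Generic MDPs

**Theorem 3**
*Suppose that there are a policy $\pi$, distinct states $s_1,s_2$ and actions $b_1,b_2$ such that the rows $d_i=d_\pi(s_i,b_i)$ are linearly independent and $d_2e_{s_1}\ne0$. Then there is a finite set $\Gamma_0$ with the following property. For every $\beta\in(1,4)$, a strategy with two edits per round $\varepsilon$-elicits each $\gamma^\circ\notin\Gamma_0$ in $\log_\beta(1/\varepsilon)+O(1)$ rounds. The constant depends on the MDP, $\beta$ and $\gamma^\circ$.*

For $N\ge3$ and $M\ge2$, the hypothesis fails only on a Lebesgue null set of transition probabilities.

*Proof*
Allow only the pairs of $\pi$ and the two pairs $(s_i,b_i)$. For $y\in\mathbb R^2$, let $q^y$ pay $y_i$ at $(s_i,b_i)$ and $0$ at the pairs of $\pi$. Let $\sigma$ be $\pi$ switched to $b_1$ at $s_1$, and put
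$$\alpha(\gamma)=\gamma\,d_2G^\sigma_\gamma e_{s_1}.$$
This is the advantage of $(s_2,b_2)$ relative to $\sigma$ under $q^{(1,0)}$. It is a rational function with $\alpha'(0)=d_2e_{s_1}\ne0$, so its zero set $\Gamma_0$ in $[0,1)$ is finite.

Fix $\theta\in[0,1)\setminus\Gamma_0$ and write $\alpha=\alpha(\theta)$. By Lemma 1(a), a single switch and its reversal have advantages of opposite sign. Exchanging the names of $\pi(s_2)$ and $b_2$ if necessary, we may therefore assume $\alpha>0$.

*A model with four equal regions.* Fix the discount factor at $\theta$ and consider the rewards $q^{y(t)}$, where
$$y(t)=\bigl(t,\,-\alpha(1+t)/2\bigr),\qquad -2\le t\le2.$$
The two advantages relative to $\pi$ are the coordinates of $y(t)$. So $\pi$ is optimal exactly on $[-1,0]$, and uniquely in the interior. Relative to $\sigma$, switching at $s_2$ has advantage $\alpha(t-1)/2$, and switching back at $s_1$ has an advantage with the sign of $-t$. So $\sigma$ is optimal exactly on $[0,1]$, and uniquely in the interior. Advantages are affine in $t$, so each policy is optimal on an interval. Consequently all these intervals have length at most 1.

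*Realizing the model.* Since $d_1,d_2$ are independent, we can choose $q_\pi=r$ with
$$d_1(G^\pi_\theta)^2r=1,\qquad d_2(G^\pi_\theta)^2r=-\alpha/2.$$
Let $z(\gamma)\in\mathbb R^2$ list the advantages of the pairs $(s_i,b_i)$ relative to $\pi$. By Lemma 1(c), the derivative $z'$ does not depend on the rewards of these pairs, and $z'(\theta)=(1,-\alpha/2)$.

Given a current interval $[m-2\lambda,m+2\lambda]$, use the two edits to make $z(m)=\lambda y(0)$. As the interval shrinks to $\theta$,
$$z(m+\lambda t)/\lambda\longrightarrow y(t)\quad\text{uniformly for } t\in[-2,2]. \tag{5}$$
Near $\theta$, one fixed penalty forbids all other pairs. By Lemma 1(b) with $\varphi=-v^\pi_\gamma$, the optimal policies at $\gamma$ are those for the reward $q^{z(\gamma)/\lambda}$.

We claim that $\theta$ has an open neighborhood $U_\theta$ in which every reply shrinks every current interval by a factor of at least $\beta$. Otherwise, along a sequence of intervals shrinking to $\theta$, one fixed policy would be optimal at parameters $t,t'$ with $|t-t'|>4/\beta$. Pass to a convergent subsequence. By (5) and the continuity of advantages, this policy is optimal in the model at two points at distance at least $4/\beta>1$, which is impossible.

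The observer bisects, using Lemma 2 with $\bar\gamma=1-\varepsilon/2$, until its interval has length at most $\varepsilon$ or lies in some $U_\theta$. If $\gamma^\circ\notin\Gamma_0$, the existence of $U_{\gamma^\circ}$ bounds the number of bisections independently of $\varepsilon$. The observer then installs the rewards for $\theta$ and gains a factor of $\beta$ in each round. □

### 5.2 Random MDPs

A much larger gain is possible when two edits steer the decisions at many states. Fix two actions, named $0$ and $1$. Allow action $0$ everywhere and action $1$ at the states $s\ge3$, and let $\Sigma$ be the set of allowed policies. Give the allowed pairs the rewards
$$q(s,a)=-P_a(s,1)+x\,[s=1]+y\,[s=2]. \tag{6}$$
Only the two entries $q(1,0)$ and $q(2,0)$ depend on $x$ and $y$.

Let $\mathcal M_t$ be the auxiliary MDP on the allowed pairs with rewards $P_a(s)(te_1+e_2)$. By (1) and the identity $I+\gamma G_\gamma P=G_\gamma$, its advantages are
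$$d_\sigma(s,a)\,G^\sigma_\gamma\,(te_1+e_2). \tag{7}$$
The same calculation shows that the advantages under (6) are $d_\sigma(s,a)G^\sigma_\gamma((\gamma x-1)e_1+\gamma ye_2)$. For a current interval $[\ell,u]\subset(0,1)$, choose $x=1/\ell$ and $y=1/\ell-1/u$. These advantages are then a positive multiple of (7) at
$$t=t(\gamma)=\frac{1/\ell-1/\gamma}{1/\ell-1/u}\in[0,1]. \tag{8}$$
Thus the agent solves $\mathcal M_{t(\gamma^\circ)}$. However small the current interval is, two edits spread it over the whole range $0\le t\le1$.

*Example 1*
Let states $1,2,3$ be absorbing. At each $s\ge4$, let action $1$ lead to state $1$. Let action $0$ lead to state $2$ with probability $\tau_s=(s-3)/(N-2)$, and to state $3$ otherwise. By (7), the advantage of action $1$ over action $0$ is $(t-\tau_s)/(1-\gamma)$. So two edits divide the current range of $1/\gamma$ into $N-2$ equal parts.

A random MDP does nearly as well. From now on, the rows $P_a(s)$ are independent and uniform on the probability simplex. "With high probability" means with probability tending to 1 as $N\to\infty$. We use two published estimates.

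- There is an absolute positive constant that bounds from below, on the disc of radius $1/9$ about the origin, every log-concave density on $\mathbb R^2$ with mean zero and identity covariance [9, Theorem 5.14].
- A $2N\times N$ matrix of independent centered entries with uniformly bounded fourth moments has expected spectral norm $O(\sqrt N)$ [8].

**Lemma 5**
*There is an absolute constant $C$ such that, for $\delta=C\ln N/N$, the following holds with high probability. Let $t,t'\in[0,1]$, and let $\gamma,\gamma'\in[0,1)$ satisfy $|\gamma-\gamma'|\le N^{-12}$. If a policy is optimal both in $\mathcal M_t$ at $\gamma$ and in $\mathcal M_{t'}$ at $\gamma'$, then $|t-t'|\le3\delta$.*

*Proof*
Throughout, $N$ is large, $|\cdot|$ is the Euclidean norm, and $c_0,c_1,c_2$ are positive absolute constants. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\nu=\sqrt{N(N+1)}$. A uniform row $Z$ has mean $\mathbf 1^\top/N$ and covariance $\Pi/\nu^2$. For $w_1,w_2\in\mathbb R^N$ define
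$$T(Z)=\nu\bigl((Z-\mathbf 1^\top/N)w_1,\ (Z-\mathbf 1^\top/N)w_2\bigr).$$
This vector is centered and log-concave, and its covariance is the Gram matrix of $\Pi w_1,\Pi w_2$. Suppose that this matrix has its eigenvalues in $[\frac14,4]$. Then the first estimate and a linear change of variables show that
$$T(Z)\text{ has density at least }c_0\text{ on the disc of radius }1/18. \tag{9}$$

Given $\sigma\in\Sigma$ and $\gamma$, we take $w_j=G^\sigma_\gamma e_j$. Call a state $s\ge3$ *central* if $|T(P_\sigma(s))|\le1/36$. Call $\sigma$ *regular at $\gamma$* if the eigenvalue condition holds and there are at least $c_1N$ central states. Regularity depends only on $P_\sigma$ and $\gamma$.

*Step 1: With high probability, every policy is regular at every $\gamma$.* Let $E$ be the $2N\times N$ matrix with rows $P_a(s)-\mathbf 1^\top/N$ for $a\in\{0,1\}$. Generate the transition rows by normalizing the rows of a matrix $\Xi$ of independent standard exponential variables, with row sums $S_i$. Then
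$$E=\operatorname{diag}(1/S_i)\,(\Xi-\mathbb E\,\Xi)\,\Pi.$$
By a Chernoff bound, all $S_i\ge N/2$ with high probability. The second estimate and Markov's inequality then give $\|E\|_2\le N^{-1/3}$ with high probability.

The matrix $E_\sigma=P_\sigma-\mathbf 1\mathbf 1^\top/N$ consists of rows of $E$, so it obeys the same bound. Also $\Pi P_\sigma=\Pi E_\sigma$ and $E_\sigma P_\sigma=E_\sigma^2$. Expanding $w_j-e_j=\sum_{n\ge1}\gamma^nP_\sigma^ne_j$ therefore gives, for all $\sigma$ and $\gamma$,
$$|\Pi(w_j-e_j)|\le2N^{-1/3},\qquad |E_\sigma(w_j-e_j)|\le2N^{-2/3}.$$
By the first bound, the Gram matrix tends uniformly to the identity. Let $T_0$ be the map $T$ for $w_j=e_j$. By the second bound,
$$\sum_s|T(P_\sigma(s))-T_0(P_\sigma(s))|^2\le8\nu^2N^{-4/3}=O(N^{2/3}).$$
So the two maps differ by more than $1/72$ at only $O(N^{2/3})$ states.

By (9), each state has $|T_0(P_0(s))|,|T_0(P_1(s))|\le1/72$ with probability at least some absolute $p>0$, independently of the other states. With high probability, at least $pN/2$ states $s\ge3$ have this property. For every $\sigma$ and $\gamma$, all but $O(N^{2/3})$ of them are central. We may thus take $c_1=p/4$.

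*Step 2: An optimal policy soon stops being optimal.* Fix $\gamma$, $t\in[0,1]$ and $\sigma\in\Sigma$, and condition on $P_\sigma$. For $s\ge3$, let $Z_s$ be the row of the allowed action that $\sigma$ does not use, and put $Y_s=T(Z_s)-T(P_\sigma(s))$. These vectors are conditionally independent. By (7), the advantage at $s$ is $(tY_{s,1}+Y_{s,2})/\nu$. Let $p_s$ be the conditional probability that it is nonpositive. Then $\sigma$ is optimal with conditional probability $\prod_sp_s$.

Consider the parallelogram
$$W=\Bigl\{Y:\ \tfrac1{200}\le Y_1\le\tfrac1{100},\ \ -\tfrac\delta{400}\le tY_1+Y_2\le0\Bigr\}.$$
Call $s$ a *witness* if $Y_s\in W$. The advantage at a witness is nonpositive in $\mathcal M_t$, and at least $\delta/(400\nu)$ in $\mathcal M_{t+\delta}$. The set $W$ has area $\delta/80000$ and lies in the disc of radius $1/36$. If $\sigma$ is regular, (9) shows that each central state is a witness with conditional probability at least $c_2\delta$.

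Since $p_s-c_2\delta\le(1-c_2\delta)p_s$, multiplying over states and averaging over $P_\sigma$ gives
$$\Pr[\sigma\text{ is optimal and regular, with no witness}]\le e^{-c_1c_2\delta N}\Pr[\sigma\text{ is optimal}].$$
The vector $te_1+e_2$ is not constant, so neither is $G^\sigma_\gamma(te_1+e_2)$. Hence the advantages of unused allowed pairs are almost surely nonzero, and the optimal policy is almost surely unique. Thus $\sum_\sigma\Pr[\sigma\text{ is optimal}]=1$. The probability that *some* policy is optimal and regular with no witness is therefore at most $e^{-c_1c_2\delta N}$.

Take $C=14/(c_1c_2)$. The grid of points $(\gamma_0,t_0)$ with $\gamma_0\in N^{-12}\mathbb Z\cap[0,1)$ and $t_0\in\delta\mathbb Z\cap[0,1]$ has at most $N^{13}$ elements. By a union bound and Step 1, with high probability the optimal policy at every grid point has a witness.

*Step 3: Leaving the grid.* An entry of a uniform row is below $N^{-4}$ with probability at most $N^{-3}$. So with high probability all entries of $P_0$ and $P_1$ are at least $N^{-4}$. Assume this and the conclusion of Step 2. Define
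$$\mu^\sigma_\gamma=\tfrac{1-\gamma}N\mathbf 1^\top G^\sigma_\gamma,\qquad \Phi^\sigma_\gamma(t)=\mu^\sigma_\gamma P_\sigma(te_1+e_2),\qquad F_\gamma=\max_{\sigma\in\Sigma}\Phi^\sigma_\gamma.$$
The function $\Phi^\sigma_\gamma$ is affine, and equals $1-\gamma$ times the average value of $\sigma$ in $\mathcal M_t$. Hence $F_\gamma$ is convex, and optimal policies attain it.

The probability vector $\mu_\gamma=\mu^\sigma_\gamma$ satisfies $\mu_\gamma=(1-\gamma)\mathbf 1^\top/N+\gamma\mu_\gamma P_\sigma$. So its entries are at least $N^{-4}$, and
$$\mu_\gamma-\mu_\theta=(\gamma-\theta)(\mu_\theta P_\sigma-\mathbf 1^\top/N)+\gamma(\mu_\gamma-\mu_\theta)P_\sigma.$$
On rows with sum zero, $P_\sigma$ acts as the nonnegative matrix $P_\sigma-N^{-4}\mathbf 1\mathbf 1^\top$, and so contracts the $\ell_1$ norm by $1-N^{-3}$. It follows that $\|\mu_\gamma-\mu_\theta\|_1\le2N^3|\gamma-\theta|$, and therefore
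$$|\Phi^\sigma_\gamma(t)-\Phi^\sigma_\theta(t)|\le2N^3|\gamma-\theta|\qquad(0\le t\le1). \tag{10}$$

Let $\sigma_0$ be optimal at a grid point $(\gamma_0,t_0)$. By Lemma 1(a), switching it at a witness raises $\Phi_{\gamma_0}(t_0+\delta)$ by at least $N^{-4}\delta/(400\nu)\ge N^{-7}$. The affine function $\Phi^{\sigma_0}_{\gamma_0}$ lies below $F_{\gamma_0}$ and touches it at $t_0$. Hence
$$F_{\gamma_0}(t_0-\delta)-2F_{\gamma_0}(t_0)+F_{\gamma_0}(t_0+\delta)\ge N^{-7}. \tag{11}$$

Finally, suppose that $\sigma$ violates the lemma, say with $t'-t>3\delta$. Choose a grid point with $\gamma_0$ within $2N^{-12}$ of both $\gamma$ and $\gamma'$, and with $[t_0-\delta,t_0+\delta]\subset[t,t']$. The function $F_{\gamma_0}-\Phi^\sigma_{\gamma_0}$ is convex and nonnegative. By (10) it is at most $8N^{-9}$ at $t$ and at $t'$, and hence between them. The left-hand side of (11) is then at most $16N^{-9}$, a contradiction. □

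**Theorem 4**
*There is an absolute constant $c>0$ such that, for $L=cN/\ln N$ and $M\ge2$, a random MDP has the following property with high probability. For every $\varepsilon$ and every $\gamma^\circ\in[0,1)$, the observer can $\varepsilon$-elicit $\gamma^\circ$ in*
$$\log_L(1/\varepsilon)+O(NM)$$
*rounds with two edits per round, and in $2\log_L(1/\varepsilon)+O(NM)$ rounds with one edit per round. The implied constants are absolute.*

*Proof*
Assume the conclusion of Lemma 5, and that $K\ge1$, which holds almost surely. Let $L=1/(6\delta)$, so that $2\le L\le N$ for large $N$. Let $n=\lceil\log_L(1/\varepsilon)\rceil$.

Use Lemma 2, with $\bar\gamma=1-L^{-n}$, to query $\frac12$. If the reply proves $\gamma^\circ\le\frac12$, query $L^{-i}$ for $i=1,\dots,n$. Otherwise query $1-L^{-i}$ for $i=1,\dots,n$. Stop at the first reply in the opposite direction. If there is none, then $\gamma^\circ$ is within $\varepsilon$ of a known endpoint and we are done.

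If we stop at step $i$, we have an interval of length at most $L^{1-i}$ inside $[L^{-i},1-L^{-i}]$. After $\lceil12\log_2N\rceil$ bisections, the interval $[\ell,u]$ satisfies
$$u-\ell\le\min(N^{-12},L^{-i}),\qquad u\le2\ell.$$
All its subintervals satisfy the same inequalities.

Install the rewards (6). In all later rounds, $x$ and $y$ are at most $L^i$ and the candidates are at most $1-L^{-i}$. So one fixed penalty forbids the remaining pairs. In each round, set $x$ and $y$ from the current interval $[\ell,u]$ as in (8). Then
$$\frac{dt}{d\gamma}=\frac{\ell u}{\gamma^2(u-\ell)}\ge\frac1{2(u-\ell)}.$$
If the reply is optimal at both $\gamma,\gamma'\in[\ell,u]$, Lemma 5 gives $|t(\gamma)-t(\gamma')|\le3\delta$. Hence $|\gamma-\gamma'|\le6\delta(u-\ell)=(u-\ell)/L$. So $n-i$ further rounds suffice. With one edit per round, set $x$ and $y$ in consecutive rounds. □

## 6 Conclusion

With $k$ edits per round, the best rate that can be guaranteed over all MDPs with $K$ alternatives is exactly $\min(k,K)+1$. In particular, the trisection rate of [17] is attainable whenever $K\ge2$. Typical MDPs permit more. The same two edits achieve every factor below 4 generically, and a factor of order $N/\log N$ in random MDPs.

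These results concern small $\varepsilon$. The strategies spend $O(NM)$ rounds on preparation, and the constant that our proof gives in Theorem 4 is very small. Like the elicitation game of [17], the results assume an exactly optimal agent and exact rewards.

Three questions remain open. We have no matching lower bound for random MDPs. We do not know whether the rewards of Lemma 4 can be found in time polynomial in $k$. Finally, it would be useful to know which of these rates survive when the agent is only approximately optimal.
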